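# A Short Proof of the Optimal Rates for the Regularized Least-Squares Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Caponnetto and De Vito that regularized least squares on a reproducing kernel Hilbert space is minimax optimal. We keep the original setting: outputs are vector valued, and the regression function need not belong to the hypothesis space. The upper rate is obtained by expanding one square, computing two variances, and applying Markov's inequality. The same argument covers all priors and all sample sizes, and it loses no logarithm. The minimax lower rate follows from the Cauchy–Schwarz inequality, and the individual lower rate then follows from Baire's theorem. We also show that one clause of the original statement, concerning priors of finite rank, is false as printed, and we correct it.

*AMS classification:* 68T05, 62G08.
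*Key words and phrases:* Kernel ridge regression, Effective dimension, Minimax rates, Elementary proofs.

## 1. Introduction

In this paper we revisit the convergence rates of the regularized least-squares (RLS) algorithm on a reproducing kernel Hilbert space. Caponnetto and De Vito [**3**] studied priors described by two exponents: $b$, for the decay of the spectrum of the covariance operator, and $c\in[1,2]$, for the regularity of the target. Their main result has two halves. RLS attains the rate $\ell^{-bc/(bc+1)}$ from $\ell$ examples, up to a logarithm if $c=1$ [**3**, Theorem 1], and no algorithm does better [**3**, Theorem 2]. Our aim is to prove both halves with as little machinery as possible.

The difficulty in the upper rate is that the estimator is defined through the empirical covariance operator, whereas its error is measured through the true one. In [**3**] the error is split into three terms around a regularized population solution. The two operators are compared by two Neumann series, which converge under a condition on the sample size, and a Bernstein inequality in Hilbert space is applied three times (see [**17**] for corrections to the constants). Most later treatments, such as [**9**], [**15**], [**5**], [**1**], [**12**], also rest on concentration inequalities for operators.

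The simplest earlier arguments that we know are of two kinds. Mourtada and Rosasco [**13**] replace concentration by exchangeability, the Sherman–Morrison formula, and operator convexity. They assume scalar outputs and a well-specified model and, as they point out, their bias bound is suboptimal for $c>1$. Lin, Guo, and Zhou [**11**] cover $1\le c\le 2$ for scalar outputs with bounded conditional variance, and they remove the logarithm at $c=1$. Their proof uses the regularized population solution, a second-order decomposition of a difference of inverse operators, and a concentration inequality. This work and its sequel [**7**] are the closest to ours. Second moments and resolvent identities have also been used in functional linear regression [**2**], [**10**].

From this literature we retain the normal equation, centered at the target as in [**13**], and two variance computations of the kind found in [**3**] and [**11**]. The whole comparison of the two operators is reduced to the inequality
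$$\|p\|^2\le 2\langle p,q\rangle+\|p-q\|^2$$
for one pair of vectors (see *Proposition* 2). A bound of similar form is derived in [**7**] from the second-order decomposition, but we have not seen this direct argument elsewhere. With it, the empirical operator is never inverted, the estimator is not decomposed, and neither concentration nor operator convexity is needed. The cases $c=1$, $c>1$, and $b=+\infty$ are treated together.

The minimax lower rate is proved in [**3**] by means of a packing of the discrete cube and an imported inequality of Fano type. We average over the whole cube and apply the Cauchy–Schwarz inequality. This is the $\chi^2$ method of [**6**], in the small-ball form of [**4**], and we carry it out in full. The estimate is local, so the individual lower rate [**3**, Theorem 3] follows from it by a category argument, a device familiar in approximation theory [**16**].

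Section 2 describes the learning problem and Section 3 lists the assumptions. The results are stated in Section 4 and proved in Section 5. No result of [**3**] is used.

## 2. Learning from Examples

Let $X$ be a Polish space, $Y$ a real separable Hilbert space, and $\rho$ a probability measure on $Z=X\times Y$, with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. The *expected risk* of $f:X\to Y$ is
$$\mathcal E[f]=\int_Z\|f(x)-y\|_Y^2\,d\rho(x,y).$$
Fix a Hilbert space $\mathcal H$ of functions from $X$ to $Y$. An *estimator* is a measurable map $f_\ell:\mathbf z\mapsto f^\ell_{\mathbf z}$ from $Z^\ell$ to $\mathcal H$, evaluated at a sample $\mathbf z=((x_i,y_i))_{i=1}^\ell$ of law $\rho^\ell$. A *learning algorithm* is a sequence $\{f_\ell\}$ of estimators. For $\lambda>0$, the RLS estimator $f^\lambda_{\mathbf z}$ is the unique minimizer over $\mathcal H$ of the strongly convex functional
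$$\frac1\ell\sum_{i=1}^\ell\|f(x_i)-y_i\|_Y^2+\lambda\|f\|_{\mathcal H}^2. \tag{1}$$

We study the excess of the risk over $\inf_{\mathcal H}\mathcal E$ when $\rho$ ranges over a class of distributions, called a *prior*. An *upper rate* bounds this excess for RLS, uniformly over the prior. A *minimax lower rate* bounds it from below for every estimator, at a distribution that may depend on $\ell$. In an *individual lower rate* [**8**], one distribution has to serve for infinitely many $\ell$.

## 3. Notations and Assumptions

The assumptions in this section are those of [**3**]. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathcal H$. For operators, $\|\cdot\|$ is the uniform norm and $\|\cdot\|_2\ge\|\cdot\|$ is the Hilbert–Schmidt norm. The first hypothesis is in force throughout.

**Hypothesis 1.** *The space $\mathcal H$ is separable, and there are Hilbert–Schmidt operators $K_x:Y\to\mathcal H$ and a constant $\kappa>0$ with*
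$$f(x)=K_x^*f,\qquad \|K_x\|_2^2\le\kappa\qquad(x\in X,\ f\in\mathcal H).$$
*The functions $(x,t)\mapsto\langle K_tv,K_xw\rangle$ are measurable for all $v,w\in Y$.*

**Hypothesis 2.** *The output $y$ is square integrable, and $\mathcal E$ attains its infimum over $\mathcal H$. Denote by $f_{\mathcal H}$ the minimizer of least norm and put $\varepsilon=y-f_{\mathcal H}(x)$. There are constants $M,\Sigma>0$ such that, almost surely,*
$$\mathbb E\left[e^{\|\varepsilon\|_Y/M}-\frac{\|\varepsilon\|_Y}{M}-1\;\middle|\;x\right]\le\frac{\Sigma^2}{2M^2}. \tag{2}$$

It is not assumed that $\mathbb E[\varepsilon\mid x]=0$. Since $e^s-s-1\ge s^2/2$ for $s\ge0$, condition (2) implies
$$\mathbb E[\|\varepsilon\|_Y^2\mid x]\le\Sigma^2, \tag{3}$$
and the upper rate uses (2) only through (3).

The covariance operator and its empirical version are
$$T=\int_XK_xK_x^*\,d\rho_X(x),\qquad T_{\mathbf x}=\frac1\ell\sum_{i=1}^\ell K_{x_i}K_{x_i}^*.$$
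Both are positive, with trace at most $\kappa$, and $\langle Tf,f\rangle=\int\|f(x)\|_Y^2\,d\rho_X$. Let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $T$, let $N\le+\infty$ be their number, and let $(e_n)$ be corresponding orthonormal eigenvectors. The *effective dimension* is
$$\mathcal N(\lambda)=\operatorname{Tr}[(T+\lambda)^{-1}T]=\sum_{n=1}^N\frac{t_n}{t_n+\lambda}.$$

**Definition 1.** Fix $M,\Sigma,R,\alpha,\beta>0$. For $1<b\le+\infty$ and $1\le c\le2$, the prior $\mathcal P(b,c)$ consists of the distributions $\rho$ with the following properties:

(i) Hypothesis 2 is satisfied with the constants $M$ and $\Sigma$;

(ii) $f_{\mathcal H}=T^{(c-1)/2}g$ for some $g\in\mathcal H$ with $\|g\|^2\le R$;

(iii) for $b<+\infty$, we have $N=+\infty$ and $\alpha\le n^bt_n\le\beta$ for all $n$; for $b=+\infty$, we have $N\le\beta$.

We use the conventions $T^0=I$ and $1/\infty=0$, and we assume that the prior under discussion is nonempty.

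## 4. Upper and Lower Rates

We begin with the upper rate, which we state as a single bound for all the priors.

**Theorem 1.** *Let $1<b\le+\infty$ and $1\le c\le2$. There is a constant $C$, depending only on $\kappa,R,\Sigma,\beta,b$, such that*
$$\sup_{\rho\in\mathcal P(b,c)}\mathbb P_{\mathbf z\sim\rho^\ell}\big[\mathcal E[f_{\mathbf z}^\lambda]-\mathcal E[f_{\mathcal H}]>\tau\lambda^c\big]\le(C/\tau)^{1/3} \tag{4}$$
*whenever $\ell\ge1$, $\tau>0$, and $\ell^{-1/(c+1/b)}\le\lambda\le1$. In particular,*
$$\lim_{\tau\to\infty}\limsup_{\ell\to\infty}\sup_{\rho\in\mathcal P(b,c)}\mathbb P_{\mathbf z\sim\rho^\ell}\big[\mathcal E[f_{\mathbf z}^{\lambda_\ell}]-\mathcal E[f_{\mathcal H}]>\tau a_\ell\big]=0 \tag{5}$$
*for each of the following choices:*
$$\begin{array}{llll}
\text{(a)}& b<+\infty: & \lambda_\ell=\ell^{-b/(bc+1)}, & a_\ell=\ell^{-bc/(bc+1)};\\[2pt]
\text{(b)}& b<+\infty,\ c=1: & \lambda_\ell=(\log\ell/\ell)^{b/(b+1)}, & a_\ell=(\log\ell/\ell)^{b/(b+1)};\\[2pt]
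\text{(c)}& b=+\infty: & \lambda_\ell=\ell^{-1/c}, & a_\ell=1/\ell.
\end{array}$$

Case (a) with $c>1$ and case (b) are exactly [**3**, Theorem 1] for $b<+\infty$. Case (a) with $c=1$ shows that the logarithm is unnecessary. Case (c) has the rate stated in [**3**], and it has the same parameter when $c=2$. For $c<2$ a change is unavoidable.

*Remark* 1. For $b=+\infty$, [**3**] asserts (5) with $\lambda_\ell=\ell^{-1/2}$ and $a_\ell=1/\ell$ for every $c$. This fails when $c<2$. Take $X=[0,1]$, $Y=\mathbb R$, $\beta\ge1$, and let $\mathcal H$ consist of the functions $x\mapsto wx$, with norm $|w|$. Given $\ell$, put $\lambda=\ell^{-1/2}$ and $w=\sqrt R\,\lambda^{(c-1)/2}$, and let $\rho$ be the point mass at $(\sqrt\lambda,w\sqrt\lambda)$. Then $T=\lambda$, $\rho\in\mathcal P(\infty,c)$, and $f^\lambda_{\mathbf z}=f_{\mathcal H}/2$ almost surely. The excess risk equals $R\ell^{-c/2}/4$, so the limit in (5) is $1$.

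The choice $\ell^{-1/2}$ does give the rate $1/\ell$ for each fixed $\rho$, and uniformly over the distributions with $t_N\ge t_*>0$. Indeed, these belong to $\mathcal P(\infty,2)$ with $Rt_*^{c-2}$ in place of $R$, so case (c) applies.

The next statement is [**3**, Theorem 2]. Together with case (a), it shows that RLS is optimal for all $1\le c\le2$.

**Theorem 2.** *Let $\dim Y=d<+\infty$, $1<b<+\infty$, and $1\le c\le2$. Then*
$$\lim_{\tau\to0}\liminf_{\ell\to\infty}\inf_{f_\ell}\sup_{\rho\in\mathcal P(b,c)}\mathbb P_{\mathbf z\sim\rho^\ell}\big[\mathcal E[f_{\mathbf z}^\ell]-\mathcal E[f_{\mathcal H}]>\tau\ell^{-bc/(bc+1)}\big]=1.$$

The same estimate yields an individual lower rate in probability, a form left open in [**3**].

**Theorem 3.** *Under the assumptions of Theorem 2, let $0<a_\ell=o(\ell^{-bc/(bc+1)})$. For every learning algorithm there is $\rho\in\mathcal P(b,c)$ such that*
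$$\limsup_{\ell\to\infty}\mathbb P_{\mathbf z\sim\rho^\ell}\big[\mathcal E[f_{\mathbf z}^\ell]-\mathcal E[f_{\mathcal H}]>a_\ell\big]=1.$$

For this $\rho$, Markov's inequality gives $\limsup_\ell a_\ell^{-1}\,\mathbb E(\mathcal E[f^\ell_{\mathbf z}]-\mathcal E[f_{\mathcal H}])\ge1$. The choice $a_\ell=\ell^{-cB/(cB+1)}$ with $B>b$ therefore recovers [**3**, Theorem 3].

## 5. Proofs

The upper rate is proved in Subsections 5.1 and 5.2, and the lower rates in Subsections 5.3 and 5.4.

### 5.1. *Preliminary Results*

We first write down the first-order conditions for $f_{\mathcal H}$ and $f^\lambda_{\mathbf z}$. Put $\varepsilon_i=y_i-f_{\mathcal H}(x_i)$ and $\xi=\frac1\ell\sum_iK_{x_i}\varepsilon_i$.

**Proposition 1.** *Under Hypothesis 2, we have $\mathbb E[K_x\varepsilon]=0$ and*
$$\mathcal E[f_{\mathcal H}+u]-\mathcal E[f_{\mathcal H}]=\langle Tu,u\rangle\qquad(u\in\mathcal H), \tag{6}$$
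$$(T_{\mathbf x}+\lambda)(f^\lambda_{\mathbf z}-f_{\mathcal H})=\xi-\lambda f_{\mathcal H}. \tag{7}$$

*Proof.* The left side of (6) equals $\langle Tu,u\rangle-2\langle\mathbb E[K_x\varepsilon],u\rangle$. It is nonnegative for all $u$, so its linear part vanishes. The gradient of (1) at $f$ is $2\big(T_{\mathbf x}(f-f_{\mathcal H})-\xi+\lambda f\big)$, and it vanishes at $f^\lambda_{\mathbf z}$. This is (7). □

The next inequality carries us from $T_{\mathbf x}$ to $T$. It holds for every sample, whether or not the two operators are close.

**Proposition 2.** *Let $\lambda>0$, $W=(T+\lambda)^{-1/2}$, and $V=\|W(T-T_{\mathbf x})\|_2^2$. For every $u\in\mathcal H$,*
$$\|W^{-1}u\|\le(2+V/\lambda)\,\|W(T_{\mathbf x}+\lambda)u\|.$$

*Proof.* Let $p=W^{-1}u=W(T+\lambda)u$ and $q=W(T_{\mathbf x}+\lambda)u$. Then
$$\|p-q\|^2=\|W(T-T_{\mathbf x})u\|^2\le V\|u\|^2,\qquad \langle p,q\rangle=\langle u,(T_{\mathbf x}+\lambda)u\rangle\ge\lambda\|u\|^2.$$
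Therefore
$$\|p\|^2\le2\langle p,q\rangle+\|p-q\|^2\le(2+V/\lambda)\langle p,q\rangle\le(2+V/\lambda)\|p\|\,\|q\|.\qquad\square$$

### 5.2. *Upper Rates*

We prove a bound in terms of the effective dimension, and then specialize it to the priors.

**Theorem 4.** *Let $\rho$ satisfy conditions* (i) *and* (ii) *of Definition 1. For all $\ell\ge1$, $\lambda>0$, and $0<\eta<1$, with probability at least $1-\eta$,*
$$\mathcal E[f_{\mathbf z}^\lambda]-\mathcal E[f_{\mathcal H}]\le\frac8\eta\left(1+\frac{\kappa\,\mathcal N(\lambda)}{\eta\,\ell\lambda}\right)^2\left(R\lambda^c+\frac{\Sigma^2\mathcal N(\lambda)}{\ell}\right). \tag{8}$$

*Proof.* Apply Proposition 2 to $u=f^\lambda_{\mathbf z}-f_{\mathcal H}$. Since $\langle Tu,u\rangle\le\|W^{-1}u\|^2$, equations (6) and (7) give
$$\mathcal E[f_{\mathbf z}^\lambda]-\mathcal E[f_{\mathcal H}]\le(2+V/\lambda)^2D,\qquad D=\|W\xi-\lambda Wf_{\mathcal H}\|^2. \tag{9}$$

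We bound the means of $V$ and $D$. Observe that
$$\mathbb E\|WK_x\|_2^2=\operatorname{Tr}(WTW)=\mathcal N(\lambda).$$
In a Hilbert space, the average of $\ell$ independent copies of a random vector $\zeta$ has variance at most $\mathbb E\|\zeta\|^2/\ell$. Take first $\zeta=WK_xK_x^*$, in the Hilbert–Schmidt norm, and then $\zeta=WK_x\varepsilon$, which is centered. Using $\|K_x^*\|^2\le\kappa$ and (3), respectively, we get
$$\mathbb E V\le\frac{\kappa\,\mathcal N(\lambda)}\ell,\qquad\mathbb E\|W\xi\|^2\le\frac{\Sigma^2\mathcal N(\lambda)}\ell.$$
For $t\ge0$ and $1\le c\le2$ we have $t^{c-1}\lambda^{2-c}\le t+\lambda$, so condition (ii) yields
$$\|\lambda Wf_{\mathcal H}\|^2\le R\sup_{t\ge0}\frac{\lambda^2t^{c-1}}{t+\lambda}\le R\lambda^c.$$
As $\xi$ is centered, it follows that $\mathbb ED\le R\lambda^c+\Sigma^2\mathcal N(\lambda)/\ell$.

By Markov's inequality, $V\le2\,\mathbb EV/\eta$ and $D\le2\,\mathbb ED/\eta$ hold together with probability at least $1-\eta$. Substituting in (9) gives (8). □

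*Proof of Theorem* 1. We have $\mathcal N(\lambda)\le Q\lambda^{-1/b}$ for a constant $Q=Q(\beta,b)$. If $b=+\infty$, take $Q=\beta$. Otherwise use
$$\mathcal N(\lambda)\le\int_0^\infty\min\Big\{1,\frac{\beta}{\lambda s^b}\Big\}\,ds=\frac b{b-1}\Big(\frac\beta\lambda\Big)^{1/b}.$$
In the stated range $1/\ell\le\lambda^{c+1/b}$ and $\lambda\le1$, so that $\mathcal N(\lambda)/\ell\le Q\lambda^c\le Q\lambda$. Hence the right side of (8) is at most $C\eta^{-3}\lambda^c$, where
$$C=8(1+\kappa Q)^2(R+\Sigma^2Q).$$
For $\tau>C$, the choice $\eta=(C/\tau)^{1/3}$ gives (4), and for $\tau\le C$ that bound is trivial. In each of the cases (a)–(c), $\lambda_\ell$ lies in the stated range for $\ell\ge3$, and $a_\ell=\lambda_\ell^c$. This proves (5). □

*Remark* 2. The logarithmic dependence on the confidence level found in [**3**, (50)] is not needed for Theorem 1, but it can also be read off from (9). We quote Bernstein's inequality in Hilbert space ([**14**]; see also [**18**, Theorem 3.3.4]). If $\zeta$ is centered and $\mathbb E\|\zeta\|^k\le\frac12k!\,v^2L^{k-2}$ for all $k\ge2$, then, with probability at least $1-\eta$, the average of $\ell$ independent copies has norm at most $2(L/\ell+v/\sqrt\ell)\log(2/\eta)$.

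Expanding the exponential in (2) shows that this applies to $WK_x\varepsilon$, with $v^2=\Sigma^2\mathcal N(\lambda)$ and $L=M\sqrt{\kappa/\lambda}$. It applies to $W(K_xK_x^*-T)$ with $v^2=\kappa\mathcal N(\lambda)$ and $L=2\kappa/\sqrt\lambda$. Put $\theta=\log(4/\eta)$. In the range of Theorem 1 we have $\ell\lambda\ge1$. So, with probability at least $1-\eta$, both $V$ and $\|W\xi\|^2$ are at most a constant times $\theta^2\lambda^{-1/b}/\ell$, and (9) gives
$$\mathcal E[f_{\mathbf z}^\lambda]-\mathcal E[f_{\mathcal H}]\le C'\Big(1+\frac{\theta^2}{\ell\lambda^{1+1/b}}\Big)^2\theta^2\lambda^c,$$
where $C'$ depends only on $\kappa$ and the prior. The factor in parentheses is bounded under the sample size condition [**3**, (51)]. Without that condition the right side is still at most $4C'\theta^6\lambda^c$, and integration over $\eta$ shows that the rates of Theorem 1 also hold in expectation.

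### 5.3. *Minimax Lower Rate*

From now on $Y=\mathbb R^d$ and $b<+\infty$. Let $\nu$ be the marginal of some member of $\mathcal P(b,c)$, let $T$, $t_n$, $e_n$ refer to $\nu$, and write $\langle f,f'\rangle_\nu=\langle Tf,f'\rangle$ for the scalar product of $L^2(\nu)$.

As in [**3**], we use outputs with finitely many values, whose probabilities are affine in the regression function. Set
$$\sigma=\frac{\min(M,\Sigma)}{3\sqrt d},\qquad r^2=\min\Big\{R,\frac{\sigma^2}{32\,d\,\kappa^c}\Big\}.$$
Let $\mu$ be the uniform distribution on $\{-\sigma,\sigma\}^d$, and let $G$ be the closed ball of radius $r$ about the origin in $(\ker T)^\perp$. For $g\in G$ define
$$f_g=T^{(c-1)/2}g,\qquad\pi_g(x,y)=1+\frac{\langle f_g(x),y\rangle_Y}{\sigma^2},\qquad d\rho_g=\pi_g\,d(\nu\otimes\mu).$$

**Proposition 3.** *For $g\in G$, the measure $\rho_g$ belongs to $\mathcal P(b,c)$, and under $\rho_g$ the excess risk of $f\in\mathcal H$ is $\|f-f_g\|_\nu^2$. For $g,h\in G$,*
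$$\int(\pi_h/\pi_g)^2\,d\rho_g\le1+2\|f_h-f_g\|_\nu^2/\sigma^2. \tag{10}$$

*Proof.* We have $\|f_g(x)\|_Y\le\kappa^{c/2}r\le\sigma/\sqrt{32d}$. On the support of $\mu$ we have $\|y\|_Y=\sigma\sqrt d$, and hence $\pi_g\ge1/2$. Since $\mu$ is centered with covariance $\sigma^2I$, the measure $\rho_g$ is a probability with marginal $\nu$, and $\mathbb E[y\mid x]=f_g(x)$. Thus $f_{\mathcal H}=f_g$, conditions (ii) and (iii) hold, and (6) gives the excess risk.

Moreover, $\|\varepsilon\|_Y\le2\sigma\sqrt d=\frac23\min(M,\Sigma)$. This implies (2), because $e^s-s-1\le s^2$ on $[0,1]$. Finally, the left side of (10) equals $1+\int(\pi_h-\pi_g)^2\pi_g^{-1}\,d(\nu\otimes\mu)$, where $\pi_g^{-1}\le2$ and $\int(\pi_h-\pi_g)^2\,d(\nu\otimes\mu)=\|f_h-f_g\|_\nu^2/\sigma^2$. □

We now show that every ball in $G$ contains a point at which a given estimator performs poorly.

**Theorem 5.** *Let $g\in G$, $0<\delta\le r-\|g\|$, and $C_0=\alpha^c2^{-bc-2}$. For every $\ell\ge1$ and every estimator $f_\ell$ there is $h\in G$ with $\|h-g\|\le\delta$ such that*
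$$\mathbb P_{\mathbf z\sim\rho_h^\ell}\big[\|f^\ell_{\mathbf z}-f_h\|_\nu^2>C_0\delta^2\ell^{-bc/(bc+1)}\big]\ge1-\exp\big(-\ell^{1/(bc+1)}/32\big).$$

*Proof.* Put $m=\lceil\ell^{1/(bc+1)}\rceil$ and $\gamma=(\alpha^c\delta^2m^{-bc-1})^{1/2}$. For $s\in\{-1,1\}^m$ let
$$g_s=g+\gamma\sum_{n=1}^ms_nt_n^{-c/2}e_n,\qquad\text{so that}\qquad f_{g_s}=f_g+\gamma\sum_{n=1}^ms_n\varphi_n,$$
where the functions $\varphi_n=t_n^{-1/2}e_n$ are orthonormal in $L^2(\nu)$. Since $t_n\ge\alpha m^{-b}$ for $n\le m$, we have $\|g_s-g\|\le\delta$, and so $g_s\in G$. Denote by $\operatorname{Av}$ the uniform average over $s$, and let
$$A_s=\{\mathbf z:\|f^\ell_{\mathbf z}-f_{g_s}\|_\nu^2\le m\gamma^2/4\}.$$

*Step* 1. *Each sample belongs to few of the sets $A_s$.* Fix $\mathbf z$ and put $w_n=\langle f^\ell_{\mathbf z}-f_g,\varphi_n\rangle_\nu/\gamma$. If $\mathbf z\in A_s$, Bessel's inequality gives $\sum_{n\le m}(w_n-s_n)^2\le m/4$. For each $n$, one of the numbers $|w_n\pm1|$ is at least $1$. Since $(1+e^{-1})/2<e^{-3/8}$,
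$$\operatorname{Av}\mathbf 1_{A_s}(\mathbf z)\le e^{m/4}\operatorname{Av}\prod_{n=1}^me^{-(w_n-s_n)^2}\le e^{m/4}\Big(\frac{1+e^{-1}}2\Big)^m\le e^{-m/8}.$$

*Step* 2. *Change of measure.* Let $\Lambda_s=d\rho_{g_s}^\ell/d\rho_g^\ell$, and let $\mathbb E$ denote expectation under $\rho_g^\ell$. From $\alpha\le t_1\le\kappa$ we get $\ell\gamma^2\le\alpha^c\delta^2\le\kappa^cr^2\le\sigma^2/32$. Hence, by (10) and independence,
$$\mathbb E\Lambda_s^2\le(1+2m\gamma^2/\sigma^2)^\ell\le e^{m/16}.$$
The Cauchy–Schwarz inequality and Step 1 now give
$$\operatorname{Av}\rho^\ell_{g_s}(A_s)=\operatorname{Av}\mathbb E[\Lambda_s\mathbf 1_{A_s}]\le\big(e^{m/16}\,e^{-m/8}\big)^{1/2}=e^{-m/32}.$$
Choose $s$ with $\rho^\ell_{g_s}(A_s)\le e^{-m/32}$ and set $h=g_s$. The claim follows because $m\le2\ell^{1/(bc+1)}$ implies $m\gamma^2/4\ge C_0\delta^2\ell^{-bc/(bc+1)}$. □

*Proof of Theorem* 2. Apply Theorem 5 with $g=0$ and $\delta=r$, together with Proposition 3. For $\tau\le C_0r^2$, the minimax probability in the statement is at least $1-\exp(-\ell^{1/(bc+1)}/32)$, which tends to $1$. □

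### 5.4. *Individual Lower Rate*

*Proof of Theorem* 3. Fix the algorithm and, for $g\in G$, let
$$F_\ell(g)=\int_{Z^\ell}\mathbf 1\big\{\|f^\ell_{\mathbf z}-f_g\|_\nu^2>a_\ell\big\}\prod_{i=1}^\ell\pi_g(x_i,y_i)\,d(\nu\otimes\mu)^\ell(\mathbf z).$$
This is the probability, under $\rho_g^\ell$, that the excess risk is larger than $a_\ell$. The integrand is nonnegative and lower semicontinuous in $g$, so $F_\ell$ is lower semicontinuous by Fatou's lemma. Consequently, the sets
$$U_k=\bigcup_{\ell\ge k}\{g\in G:F_\ell(g)>1-1/k\},\qquad k\ge1,$$
are open in $G$.

They are also dense. Let $g\in G$ with $\|g\|<r$, and let $0<\delta\le r-\|g\|$. For large $\ell$ we have $a_\ell\le C_0\delta^2\ell^{-bc/(bc+1)}$ and $\exp(-\ell^{1/(bc+1)}/32)<1/k$, so Theorem 5 provides a point of $U_k$ within distance $\delta$ of $g$.

Since $G$ is complete, Baire's theorem gives a point $g\in\bigcap_kU_k$. Then $\limsup_\ell F_\ell(g)=1$, and we take $\rho=\rho_g$. □

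## 6. Conclusion

We have proved the upper, minimax lower, and individual lower rates of [**3**] under the original hypotheses, with the necessary correction for priors of finite rank. The upper rate rests on the deterministic inequality (9), and the effective dimension enters only through the identity $\mathbb E\|WK_x\|_2^2=\mathcal N(\lambda)$. Exponential moments of the noise improve the dependence on the confidence level but play no part in the rate.

The bound (8) has the right order as long as $\mathcal N(\lambda)/(\ell\lambda)$ stays bounded, which is the case at the optimal parameter for all $c\ge1$. Targets outside $\mathcal H$, corresponding to $c<1$, are not covered by the upper rate of [**3**] and call for smaller values of $\lambda$. We do not know whether they admit an equally short treatment.
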